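\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hk}{\mathsf{H}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newenvironment{pfof}[1]{\vspace{1ex}\noindent{\itshape Proof of #1:}\hspace{0.5em}}{\hfill$\square$\vspace{1ex}}

\begin{document}

\title{A Sharp Record-Length Threshold for Robust Frequency Response Estimation from Non-Steady-State Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Methods based on Willems' fundamental lemma recover the frequency response function (FRF) of a linear system exactly from noise-free data, whatever the initial state. This paper determines how much of that uniformity survives noise. We consider $N$ samples from a single-input single-output system of order $n$, with no restriction on its stability, gain or initial state. The input is open-loop with unit power, the output noise is white and Gaussian, and the estimate may fail on a fixed fraction $\delta$ of the frequency axis. When $n$ grows in proportion to $N$, the minimax error has a sharp threshold at $\delta N=4n$. Above it, a convex estimator with an odd multisine input has error of the order of the noise. Below it, every input and every estimator have worst-case error exponential in $N$. For systems known to start from rest the threshold is $\delta N=2n$, so in this sense an unknown initial state costs exactly half of the record. For $n\ge2$, $\delta\le1/2$ and $\delta N\ge5n$, we also determine the minimax error up to universal constants.
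\end{abstract}

\section{Introduction}

Frequency-domain identification describes a linear system through its frequency response function (FRF), which must be inferred from a finite input-output record. Unless the system is in periodic steady state, the spectra of that record contain a transient term, known as leakage. The established remedies are windows, local polynomial and rational fits \cite{PS}, and finite impulse response models of the transient \cite{TRIMM}.

Finite-sample theory has quantified the resulting errors on restricted classes of systems. The bound of \cite{Tsiamis} for the empirical transfer function estimate requires strict stability, and its transient term is proportional to a weighted norm of the impulse response. For stable systems of order $n$ started from rest, with output noise only, \cite{Lee} attains the rate $\sqrt{n/N}$ up to logarithms once the record length $N$ exceeds the memory of the system. Marginally stable systems are treated in \cite{SBR,Bakshi}, and unstable systems without poles on the unit circle in \cite{AlTawaha}, with constants that depend on the system.

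In the absence of noise no such restrictions are needed. Willems' fundamental lemma \cite{Willems} yields formulas that return the FRF exactly for every initial state \cite{MO,Meijer}. Damjanovic, van Heusden and Simpson-Porco \cite{DHS} recently gave a distributionally robust version of these formulas. They bound its error at the $m$th frequency by $\gamma_m\bar J^\star$, where $\bar J^\star$ is the optimal value of their program and $\gamma_m$ depends on the unknown system. As they point out, this is not a consistency result. Their case study excites only the odd frequency bins.

It is natural to ask whether the dependence on the system can be removed. It cannot be removed at every frequency, since a weak, lightly damped mode can be invisible in the data and still dominate the FRF near its resonance. The question is therefore the following. \emph{On what fraction of the frequency axis can the FRF be estimated with an error bound that does not depend on the system or its initial state, and how much of the loss is due to leakage?}

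\medskip

\emph{Contributions:} We answer this question for single-input single-output systems, open-loop inputs and output noise. We first minimize the residual of \cite{DHS} over a small convex set of multipliers. With a unit-power odd multisine, noise covariance at most $\sigma^2I$, and any $\theta\in(0,1)$, the root-mean-square error is at most $2\sigma/\theta$ outside a fraction $4n/((1-\theta)N)$ of the frequencies (Theorem~\ref{thm:upper}).

The main result is that the constant $4$ is optimal (Theorem~\ref{thm:threshold}). For white Gaussian noise and $n$ proportional to $N$, any smaller constant forces an exponentially large worst-case error, for every unit-power input and every estimator. From rest, the optimal constant is $2$. Theorem~\ref{thm:rate} shows that, when a fraction $\delta\le1/2$ is discarded, $n\ge2$ and $\delta N\ge5n$, the minimax error is of order $\sigma\sqrt{n\log(1/\delta)/(\delta N)}$. The bounds cited above concern other error measures, and none is uniform over all systems of a given order. We know of no earlier determination of either threshold.

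The closest precedent for the constant $4$ is noise-free. An input for which the fundamental lemma holds at depth $n+1$ for all controllable systems and initial states must be persistently exciting of order $2n+1$, which takes $4n+1$ samples \cite{Shakouri}. Our upper bound borrows from adaptive filtering. The estimator ends with a norm-constrained version of the APES filter \cite{APES}, its analysis uses the commuting-filter argument of \cite{GN}, and the identity in Proposition~\ref{prop:sum} appears in \cite{Ostrovskii} for autonomous signals. The lower bound rests on an approximation result, Proposition~\ref{prop:prony}. It builds on Hankel-norm approximation \cite{AAK}, which was applied to exponential sums in \cite{BM}, and on Parfenov's idea of bounding products of singular values \cite{Parfenov}.

\smallskip

\emph{Organization:} Section~\ref{sec:review} reviews noise-free recovery and its conditioning. Section~\ref{sec:setup} introduces the noise model and the minimax error. Section~\ref{sec:main} gives the estimator and the main results, Section~\ref{sec:case} contains a case study, and Section~\ref{sec:concl} concludes. The main proofs are in the Appendix.

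\smallskip

\emph{Notation:} $\T$ is the unit circle, $\mu$ is arc length normalized by $\mu(\T)=1$, and $\norm{\cdot}$ is the Euclidean or induced norm. We set $W_L(z)=[1\ z\ \cdots\ z^{L-1}]^\top$ and identify $\phi\in\C^L$ with the polynomial $\phi(z)=\phi^\top W_L(z)$. The forward shift is $S$, so $(\phi(S)y)_t=\sum_i\phi_iy_{t+i}$. For a sequence $y$ of length $N$, $\Hk_L(y)$ is the $L\times(N-L+1)$ Hankel matrix with entries $y_{t+i}$.

\section{Identification with Non-Steady-State Data}
\label{sec:review}

Consider the real single-input single-output system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t,\qquad y^0_t=Cx_t+Du_t,
\end{equation}
with $x_t\in\R^n$, observed for $0\le t<N=2M$. Let $H(z)=C(zI-A)^{-1}B+D$, $a(z)=\det(zI-A)$ and $b=aH$. Then $b$ is a polynomial of degree at most $n$, and for every $x_0$,
\begin{equation}\label{eq:io}
(a(S)y^0)_t=(b(S)u)_t,\qquad 0\le t<N-n.
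\end{equation}

\subsection{Frequency-Domain Data and Hankel Matrices}

Let $z_m=e^{j\pi m/M}$, and let $\hat U,\hat Y$ be the $N$-point DFTs of the input and of an output $y$. The methods of \cite{Meijer,DHS} use the matrix $\Psi_L(\hat Y)$ with columns $W_L(z_m)\hat Y_m$ and the artificial input $\hat\Omega_m=z_m$. For a multiplier $G$, put $g_i=\sum_mG_mz_m^{-i}$. Substituting the DFT gives
\[
(\Psi_L(\hat Y)G)_t=\sum_{i}g_i\,y_{(t+i)\bmod N},
\]
and $(\Psi_L(\hat\Omega)G)_t=g_{N-1-t}$. The transient constraint $\Psi_L(\hat\Omega)G=0$ thus prevents wrap-around, and its first $L-1$ rows suffice for this. We keep only those rows, and we retain the Nyquist bin, which \cite{DHS} omits. After normalizing by $\hat U_m$, the constraints and residual of \cite{DHS} become
\begin{equation}\label{eq:dhs}
\Hk_L(u)g=W_L(z),\qquad \Hk_L(y)g-hW_L(z),
\end{equation}
where $h$ is the candidate value of $H(z)$. These expressions make sense at every $z\in\T$.

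\subsection{Odd Multisine Excitation}

\begin{definition}[Odd Multisine]
A real input is an odd multisine if $|\hat U_m|^2=2N$ for odd $m$ and $\hat U_m=0$ for even $m$. Its phases are unrestricted.
\end{definition}

Such an input has $\norm{u}^2=N$ and $u_{t+M}=-u_t$. For $0\le s,t<M$, the sum $\sum_{i<M}u_{s+i}u_{t+i}$ is half of the circular autocorrelation, so it equals $M$ if $s=t$ and $0$ otherwise. Hence
\begin{equation}\label{eq:gram}
\Hk_k(u)\Hk_k(u)^\top\succeq MI,\qquad k\le M.
\end{equation}

\subsection{Conditioning of Noise-Free Recovery}

For $L>n$, let $\mathcal V\subset\C^L$ be the space of multiples of $a$ of degree less than $L$. These filters annihilate every free response of \eqref{eq:sys}. Define
\[
\kappa_L(z):=\max_{\phi\in\mathcal V\setminus\{0\}}\frac{|\phi(z)|}{\norm{\phi}}.
\]
In \cite{DHS}, $1/(\gamma_m|\hat U_m|)$ is the distance from $W_L(z_m)$ to a space of free responses. It follows from the Cauchy--Schwarz inequality that $\gamma_m\le1/(|\hat U_m|\kappa_L(z_m))$. Although $\kappa_L$ can be arbitrarily small, its mean square does not depend on the poles (cf.\ \cite[Prop.~2.1]{Ostrovskii}).

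\begin{proposition}[Sum Rule]\label{prop:sum}
On $\T$ we have $\kappa_L^2\le L$, and $\int\kappa_L^2\,d\mu=L-n$. Consequently, for $\theta\in(0,1)$ the set $\mathcal G_\theta:=\{z\in\T:\kappa_L(z)^2\ge\theta L\}$ satisfies
\begin{equation}\label{eq:bad}
\mu(\T\setminus\mathcal G_\theta)\le\frac{n}{(1-\theta)L}.
\end{equation}
\end{proposition}

\section{Setup for Robust FRF Estimation: Noise Modelling and Minimax Error}
\label{sec:setup}

\subsection{Modelling of Noisy Data}

We observe $y=y^0+v$, where $v\in\R^N$ is noise. The input is deterministic and known, and nothing is assumed about $x_0$. If the experiment is repeated $Q$ times from different initial states, as in \cite{DHS}, then the average of the noise-free outputs still satisfies \eqref{eq:io}. For noise that is zero-mean and uncorrelated across repetitions, our upper bounds therefore apply to the averaged record with $\sigma^2/Q$ in place of $\sigma^2$.

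\subsection{Error Outside an Exceptional Set}

For $\delta\in(0,1)$, the error of an estimate $\hat H:\T\to\C$ outside a fraction $\delta$ of the frequencies is
\[
e_\delta(\hat H,H):=\min\big\{\eta\ge0:\mu\{|\hat H-H|>\eta\}\le\delta\big\}.
\]

\begin{definition}[Minimax Error]\label{def:risk}
Let $v\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$. A design consists of an input with $\norm{u}^2\le N$ and a measurable estimator $(y,z)\mapsto\hat H(z)$. The minimax error $\mathcal R(N,n,\delta)$ is the infimum of those $\eta$ for which some design achieves
\[
\mathbb P\{e_\delta(\hat H,H)\le\eta\}\ge3/4
\]
for every system of order at most $n$ and every $x_0$. The minimax error from rest, $\mathcal R_0(N,n,\delta)$, is defined in the same way with $x_0=0$.
\end{definition}

Clearly $\mathcal R_0\le\mathcal R$. The gap between them measures the cost of the unknown initial state.

\section{Main Results: Uniform FRF Estimation and Its Limits}
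\label{sec:main}

\subsection{Formulation of the Estimator}

Suppose that $\Hk_{2L-1}(u)$ has full row rank, and fix $z\in\T$. We first synthesize the response to a single tone, using a multiplier computed from the input alone:
\[
g_z:=\Hk_{2L-1}(u)^\dagger W_{2L-1}(z),\qquad
\tilde y:=\Hk_{2L-1}(y)g_z.
\]
The sequence $\tilde y$ still contains a transient of arbitrary size. To remove it, we solve
\begin{equation}\label{eq:est}
\begin{aligned}
\min_{\phi\in\C^L,\ h\in\C}\quad&\norm{\Hk_L(\tilde y)\phi-hW_L(z)}\\
\text{subject to}\quad&\phi(z)=1,\quad\norm{\phi}^2\le\frac1{\theta L}.
\end{aligned}
\end{equation}
This second-order cone program is feasible, as $\phi=\overline{W_L(z)}/L$ shows. The estimate $\hat H(z)$ is the $h$-component of its least-norm minimizer. The objective is the norm of the residual in \eqref{eq:dhs} for the polynomial product $g=\phi g_z$, which satisfies the constraint there. The bound on $\phi$ replaces the Wasserstein penalty of \cite{DHS}, and the noise level is not needed.

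\begin{theorem}[Uniform Error Bound]\label{thm:upper}
Let $L>n$ and $\theta\in(0,1)$, and let $\Hk_{2L-1}(u)$ have full row rank. For every system \eqref{eq:sys}, every $x_0$ and every $z\in\mathcal G_\theta$,
\[
|\hat H(z)-H(z)|\le2\theta^{-1}\norm{g_z}\norm{v}.
\]
If $\E[vv^\top]\preceq\sigma^2I$, then also
\begin{equation}\label{eq:mse}
\E|\hat H(z)-H(z)|^2\le4\theta^{-2}\sigma^2\norm{g_z}^2.
\end{equation}
\end{theorem}

For an odd multisine and $2L-1\le M$, \eqref{eq:gram} gives
\begin{equation}\label{eq:gnorm}
\norm{g_z}^2\le(2L-1)/M.
\end{equation}
The largest admissible depth is $L=\lceil N/4\rceil$. At that depth the root-mean-square error is at most $2\sigma/\theta$, outside a set of measure at most $4n/((1-\theta)N)$.

\subsection{The Record-Length Threshold}

This construction appears wasteful twice. Half of the bins are not excited, and the filter is only half as long as the synthesized response. Nevertheless, its exceptional set is asymptotically as small as possible.

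\begin{theorem}[Sharp Threshold]\label{thm:threshold}
Fix $\delta\in(0,1)$ and $\nu>0$, and let $N\to\infty$ through even integers with $n/N\to\nu$. There are $c,K>0$, depending only on $\delta$ and $\nu$, such that the following hold for all large $N$.
\begin{enumerate}
\item[(i)] If $\delta>4\nu$, then $\mathcal R(N,n,\delta)\le K\sigma$, and this is attained by \eqref{eq:est} with any odd multisine. If $\delta<4\nu$, then $\mathcal R(N,n,\delta)\ge\sigma e^{cN}$.
\item[(ii)] If $\delta>2\nu$, then $\mathcal R_0(N,n,\delta)\le K\sigma$. If $\delta<2\nu$, then $\mathcal R_0(N,n,\delta)\ge\sigma e^{cN}$.
\end{enumerate}
\end{theorem}

The lower bound in (i) has the following explanation. By Prony's method, a generic input of length $N$ is a sum of $N/2$ complex exponentials, even if it excites every bin. For a suitable initial state, the output contains only those exponentials, and so reveals $H$ at only $N/2$ points. If this count could be localized, a band of measure $\delta$ would carry $\delta N/2$ values of $H$, against the $2n+1$ parameters of the system. The exact Prony representation may be arbitrarily ill-conditioned, however, and its nodes need not lie near $\T$. The next result supplies the localized count.

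\begin{proposition}[Band-Limited Prony Approximation]\label{prop:prony}
Let $I\subset\T$ be a closed arc with $0<\mu(I)<1$, and let $\alpha>\mu(I)/2$. There are $c>0$ and $N_0$ with the following property. If $N\ge N_0$ and
\[
f_t=\int_Iz^tw(z)\,d\mu,\qquad\int_I|w|\,d\mu\le1,
\]
then there is a complex sequence $\tilde f$ with $|f_t-\tilde f_t|\le e^{-cN}$ for $0\le t<N$ and $P(S)\tilde f=0$, where $P$ is monic, has degree at most $\alpha N$, and has all its zeros in $|\zeta|<2$.
\end{proposition}

Thus about half of the Nyquist count $\mu(I)N$ of exponentials gives exponential accuracy. No positivity or smoothness of $w$ is required, which is why Theorem~\ref{thm:threshold} covers every input.

\subsection{FRF Error Above the Threshold}

\begin{theorem}[Minimax Rate]\label{thm:rate}
There are universal constants $c,K>0$ such that, for $n\ge2$, $0<\delta\le1/2$ and even $N\ge5n/\delta$,
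\[
c\,\sigma\sqrt{\frac{n\log(1/\delta)}{\delta N}}
\le\mathcal R_0\le\mathcal R\le
K\sigma\sqrt{\frac{n\log(1/\delta)}{\delta N}}.
\]
The upper bound is attained by \eqref{eq:est} with any odd multisine, $L=\lceil5n/(4\delta)\rceil$ and $\theta=1/9$.
\end{theorem}

An unknown initial state therefore costs only a constant factor in this range, whereas it costs an exponential factor when $2\nu<\delta<4\nu$.

\begin{remark}[Scope]
The lower bounds measure frequencies by arc length, and do not count points of the DFT grid. They do not cover inputs chosen by feedback. The systems used to bound $\mathcal R_0$ from below are stable. Those used in Theorem~\ref{thm:threshold}(i) may be unstable, and both parts of that theorem use large gains. Outside $\mathcal G_\theta$, \eqref{eq:est} need not be exact even without noise.
\end{remark}

\section{Analytical Case Study}
\label{sec:case}

This section evaluates the bounds; no simulations are reported.

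\subsection{Fourth-Order Systems}

The experiment in \cite{DHS} has $n=4$ and $N=56$, and its input is an odd multisine up to scaling. With $L=14$ and $\theta=1/5$, Theorem~\ref{thm:upper} gives a root-mean-square error of at most $10\sigma$ on at least $9/14$ of the circle, from one repetition. For even $N\ge638$, the choice $L=160$, $\theta=1/2$ gives at most $102\sigma/\sqrt N$ on at least $95\%$ of the circle. Both statements hold for every fourth-order system and every initial state.

\subsection{Comparison with Linear Estimators}

Windowed, local polynomial and finite impulse response estimators with fixed tuning have the form $\hat H(z)=\sum_tc_t(z)y_t$. No such estimator has a finite worst-case error. To see this, take $A=p\in(0,1)$, $B=0$, $C=1$, $D=\lambda$ and $x_0=\lambda p$. The noise-free error is
\[
\lambda\Big(\sum_tc_t(z)(u_t+p^{t+1})-1\Big).
\]
For each $z$ the bracket is a nonzero polynomial in $p$. By Fubini's theorem, some $p$ makes it nonzero for almost every $z$. Then $e_\delta\to\infty$ as $\lambda\to\infty$, for every $\delta<1$.

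\section{Conclusion}
\label{sec:concl}

Over all single-input single-output systems of large order $n$, with open-loop inputs and white Gaussian output noise, estimating the FRF to the noise level on a fixed fraction $1-\delta$ of the frequency axis takes asymptotically $4n/\delta$ samples. From rest it takes $2n/\delta$. Odd multisines and a convex estimator attain the first threshold. It remains open whether feedback inputs or a stability assumption lower the constant $4$, and what replaces it for multivariable systems.

\appendix

\begin{pfof}{Proposition~\ref{prop:sum}}
The Cauchy--Schwarz inequality gives $\kappa_L^2\le L$. If $\phi^{(1)},\dots,\phi^{(L-n)}$ is an orthonormal basis of $\mathcal V$, then $\kappa_L(z)^2=\sum_i|\phi^{(i)}(z)|^2$, which has mean $L-n$ by Parseval's identity. Markov's inequality for $L-\kappa_L^2$ gives \eqref{eq:bad}.
\end{pfof}

\begin{pfof}{Theorem~\ref{thm:upper}}
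Write $T=\Hk_L(\tilde y)$ and $W=W_L(z)$. The matrix $T$ is square and Hankel, so $T=T^\top$. Since $z\in\mathcal G_\theta$, some $\phi_\ast=aq\in\mathcal V$ is feasible in \eqref{eq:est}. In particular, $a(z)\ne0$.

By construction, $(g_z(S)u)_t=z^t$ for $0\le t\le2L-2$, and $\deg(bq)<L$. Hence \eqref{eq:io} gives, for $0\le t<L$,
\[
((\phi_\ast g_z)(S)y^0)_t=((bqg_z)(S)u)_t=b(z)q(z)z^t=H(z)z^t.
\]
Therefore
\[
T\phi_\ast=H(z)W+\epsilon,\qquad\epsilon_t:=((\phi_\ast g_z)(S)v)_t.
\]
Let $\hat\phi$ be the optimal filter. Then $T\hat\phi=\hat H(z)W+\hat\epsilon$, where $\norm{\hat\epsilon}\le\norm{\epsilon}$ by optimality. Since $\phi_\ast^\top T\hat\phi=\hat\phi^\top T\phi_\ast$ and $\phi_\ast^\top W=\hat\phi^\top W=1$,
\begin{equation}\label{eq:path}
|\hat H(z)-H(z)|=|\hat\phi^\top\epsilon-\phi_\ast^\top\hat\epsilon|\le\frac{2\norm{\epsilon}}{\sqrt{\theta L}}.
\end{equation}
Young's inequality gives $\norm{\phi_\ast g_z}\le\norm{\phi_\ast}_1\norm{g_z}\le\theta^{-1/2}\norm{g_z}$. Thus $|\epsilon_t|\le\theta^{-1/2}\norm{g_z}\norm{v}$, and under the moment assumption $\E|\epsilon_t|^2\le\sigma^2\norm{g_z}^2/\theta$. Substitution in \eqref{eq:path} proves both claims.
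\end{pfof}

The lower bounds in Theorem~\ref{thm:threshold} use an all-pass filter whose group delay is concentrated on an arc.

\begin{lemma}\label{lem:allpass}
Let $I$ be a closed arc, $1\le\tau<1/\mu(I)$ and $\xi>0$. There is a Blaschke product $\Theta$ of some finite degree $\ell\ge1$ such that, for every $r<1$ close enough to $1$, and with $\rho:=r^{\ell\tau}$,
\[
\max_{z\in I}|\Theta(rz)|<\rho,\qquad\min_{z\in\T}|\Theta(rz)|\ge\rho^{1+\xi^2}.
\]
\end{lemma}

\begin{pfof}{Lemma~\ref{lem:allpass}}
Choose $\tau'$ with $\tau<\tau'<\min\{\tau(1+\xi^2),1/\mu(I)\}$. Take a continuous probability density $\varpi\le\tau'$ on $\T$ that equals $\tau'$ on $I$. Its Poisson integral at a radius close to $1$ is uniformly close to $\varpi$. At that fixed radius, approximate $\varpi\,d\mu$ weakly by a uniform distribution on $\ell$ points. This gives points $\zeta_i$ in the open unit disc for which
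\[
\frac1\ell\sum_{i=1}^\ell\frac{1-|\zeta_i|^2}{|z-\zeta_i|^2}
\]
exceeds $\tau$ on $I$ and is below $\tau(1+\xi^2)$ on $\T$. If $\Theta$ has zeros $\zeta_i$, this function is the uniform limit of $\log|\Theta(rz)|/(\ell\log r)$ as $r\uparrow1$.
\end{pfof}

\begin{pfof}{Proposition~\ref{prop:prony}}
Choose $\tau\ge1$ with $1/(2\alpha)<\tau<1/\mu(I)$, and then $\xi\in(0,1)$ with
\begin{equation}\label{eq:xi}
(2-3\xi)\tau\alpha>1.
\end{equation}
Fix $\Theta,\ell,r,\rho$ as in Lemma~\ref{lem:allpass}, with $r>1/2$ and all zeros of $\Theta$ in $|\zeta|<r$. Below, $K\ge1$ denotes constants independent of $N$ and $w$. Put $p=\lfloor\alpha N/\ell\rfloor$ and $q=\lfloor(1-\xi)p\rfloor$. For a complex number $s$ with $|s|=\rho^{q(1+2\xi^2)}$, define
\[
\gamma_t:=r^tf_t+\frac{s}{2\pi j}\oint_\T\frac{\zeta^t}{\Theta(\zeta)^q}\,d\zeta,\qquad t\ge0.
\]
Moving the contour to $|\zeta|=r$ shows that
\begin{equation}\label{eq:pert}
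|r^{-t}\gamma_t-f_t|\le|s|\rho^{-q(1+\xi^2)}=\rho^{q\xi^2}.
\end{equation}
Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the singular values of the compact infinite Hankel matrix $\Gamma=(\gamma_{i+k})_{i,k\ge0}$. We bound their partial products from both sides. The term in $s$ is included to obtain the lower bound.

\emph{Block structure.} On the Hardy space $\mathcal H^2$ of the disc, $\Gamma$ represents the bilinear form
\[
(\phi,\psi)\mapsto\int_I\phi(rz)\psi(rz)w\,d\mu+\frac{s}{2\pi j}\oint_\T\frac{\phi\psi}{\Theta^q}\,d\zeta.
\]
Let $\mathcal K=\mathcal H^2\ominus\Theta\mathcal H^2$, which has dimension $\ell$. Multiplying an orthonormal basis of $\mathcal K$ by $1,\Theta,\Theta^2,\dots$ gives an orthonormal basis of $\mathcal H^2$. In this basis the form has a matrix $X+sY$, with $\ell\times\ell$ blocks and the same singular values as $\Gamma$. With $\rho_1=\max_I|\Theta(rz)|<\rho$, we have $\norm{X_{ik}}\le K\rho_1^{i+k}$.

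The block $Y_{ik}$ is given by $(2\pi j)^{-1}\oint\Theta^{i+k-q}\phi\psi\,d\zeta$ for $\phi,\psi\in\mathcal K$. It vanishes if $i+k\ge q$, since the integrand is then analytic in the disc. It also vanishes if $i+k\le q-2$. Indeed, $\phi/\Theta$ and $\psi/\Theta$ are analytic outside the disc and $O(1/\zeta)$ at infinity, and $1/\Theta$ is bounded and analytic there. If $i+k=q-1$, the integral equals $\langle\phi,\Theta\overline{\zeta\psi}\rangle$. The map $\psi\mapsto\Theta\overline{\zeta\psi}$ is an antilinear isometry of $\mathcal K$ onto itself, so these blocks are unitary.

\emph{Products of singular values.} Let $\Lambda=\operatorname{diag}(\rho^iI_\ell)_{i\ge0}$. Since $\rho_1<\rho$ and $|s|\le\rho^{q-1}$, we can write $X+sY=\Lambda Z\Lambda$ with $\norm{Z}\le K$. The product of the $k$ largest singular values is submultiplicative (Horn's inequality), so
\begin{equation}\label{eq:up}
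\prod_{i\le p\ell}\varsigma_i\le K^{p\ell}\rho^{\ell p(p-1)}.
\end{equation}
The leading $q\ell\times q\ell$ submatrix of $Y$ is unitary. The corresponding minor of $X+sY$ is therefore a polynomial in $s$ of degree $q\ell$ with unimodular leading coefficient. By Cauchy's estimate, we can choose the argument of $s$ so that this minor has modulus at least $|s|^{q\ell}$. Then
\begin{equation}\label{eq:low}
\prod_{i\le q\ell}\varsigma_i\ge\rho^{\ell q^2(1+2\xi^2)}.
\end{equation}
Dividing \eqref{eq:up} by \eqref{eq:low} gives
\[
\varsigma_{p\ell}^{\,p-q}\le(K/\rho)^p\rho^{\,p^2-q^2-2\xi^2q^2}.
\]
Since $p-q\ge\xi p$, we conclude, enlarging $K$, that
\begin{equation}\label{eq:sv}
\varsigma_{p\ell}\le K\rho^{\,p+q-2\xi p}\le Kr^{(2-3\xi)\tau\alpha N}.
\end{equation}

\emph{Approximation.} The Adamjan--Arov--Krein theorem \cite{AAK} states that a compact Hankel matrix lies within distance $\varsigma_k$, in operator norm, of a Hankel matrix of rank less than $k$. By Kronecker's theorem, the generating sequence of the latter satisfies a monic recurrence of order less than $k$, with roots in the open unit disc. Take $k=p\ell\le\alpha N$, call this sequence $\gamma'$, and put $\tilde f_t=r^{-t}\gamma'_t$. The roots for $\tilde f$ lie in $|\zeta|<1/r<2$. By \eqref{eq:pert}, for $t<N$,
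\[
|f_t-\tilde f_t|\le\rho^{q\xi^2}+r^{-N}\varsigma_{p\ell}.
\]
This is exponentially small in $N$ by \eqref{eq:xi} and \eqref{eq:sv}.
\end{pfof}

\begin{pfof}{Theorem~\ref{thm:threshold}}
\emph{Step 1: Upper bounds.} Let $\delta>4\nu$, and use an odd multisine with $L=\lceil N/4\rceil$. For small fixed $\theta,\delta_0>0$ and large $N$, the right side of \eqref{eq:bad} is at most $\delta-\delta_0$. By \eqref{eq:mse}, \eqref{eq:gnorm} and Markov's inequality,
\[
\int_{\mathcal G_\theta}|\hat H-H|^2d\mu\le16\sigma^2/\theta^2
\]
with probability at least $3/4$. On this event $e_\delta\le4\sigma/(\theta\sqrt{\delta_0})$.

From rest, apply an impulse of height $\sqrt N$ at $t=0$, and prepend $N$ zeros to the input and the output. This is a valid record of length $2N$. With $L=N/2$, the matrix $\Hk_{2L-1}(u)$ has orthogonal rows of norm $\sqrt N$, so $\norm{g_z}\le1$. The same argument now applies whenever $\delta>2\nu$.

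\emph{Step 2: Setup for the lower bounds.} Fix any input with $\norm{u}^2\le N$. All estimates below are uniform in $u$. Let $\chi=2$ in case (i) and $\chi=1$ in case (ii), so that $\delta<2\chi\nu$. Choose constants with
\[
\delta/2<\beta_0<\beta<\min\{1/2,\chi\nu\},\qquad\beta/\chi<\alpha<\nu.
\]
Let $I_0\subset I$ be the closed arcs centred at $j$ with measures $\beta_0$ and $\beta$. Then $I$ is disjoint from its conjugate. Put $k=\lceil\alpha N/2\rceil$ and $d=\lfloor n/2\rfloor-k$, so that $d/N\to(\nu-\alpha)/2>0$.

Let $F$ be the digital Butterworth filter of order $d$, shifted in frequency so that
\[
|F(je^{j\omega})|^{-2}=1+\left(\frac{\tan(\omega/2)}{\tan(\omega_0/2)}\right)^{2d},
\quad\omega_0=\frac{\pi(\beta_0+\beta)}2.
\]
It is stable and proper, with complex coefficients. For some $c_0>0$ it satisfies $|F|\le1$ on $\T$, $|F|\ge1/2$ on $I_0$, and $|F|\le e^{-c_0N}$ on $\T\setminus I$.

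In Steps 3 and 4 we construct proper complex rational functions $R_1,\dots,R_N$ of order at most $k$ with the following properties.
\begin{enumerate}
\item[(a)] $|R_i|\le4N^2$ on $\T$.
\item[(b)] Outside one set of measure $o(1)$, $|R_i-R_l|\ge e^{-o(N)}$ for all $i\ne l$.
\item[(c)] For suitable initial states, equal to zero in case (ii), the responses of the cascades $R_iF$ to $u$ differ pairwise by at most $e^{-c_1N}$ in norm, where $c_1>0$.
\end{enumerate}

\emph{Step 3: Construction in case (i).} Let $U(z)=\sum_tu_tz^{-t}$, so that $\int|U|\,d\mu\le\sqrt N$. The response of $F$ from rest is $f_t=\int FUz^t\,d\mu$. The part of this integral outside $I$ is exponentially small, and Proposition~\ref{prop:prony} applies to the rest because $\alpha>\beta/2$. Thus $f=\tilde f+e$ for $0\le t<N$, where $\norm{e}$ is exponentially small and $P(S)\tilde f=0$.

We may assume that $P$ has exactly $2k$ distinct zeros $\zeta_i$, all in $|\zeta|<2$. To arrange this, add zeros and perturb them while keeping the first $2k$ values of $\tilde f$. The first $N$ values then change arbitrarily little.

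Group the zeros into $k$ pairs. In each pair, give one zero to a monic polynomial $P_1$ and the other to a monic polynomial $P_2$, using independent fair coins. Set $\psi=P_1/P_2$. The functions $\log|z-\zeta_i|$ are uniformly bounded in $L^2(\mu)$, and the cross terms between different pairs have mean zero. Hence some assignment satisfies $\int\log^2|\psi|\,d\mu=O(N)$. For this assignment,
\begin{equation}\label{eq:flat}
\big|\log|\psi|\big|\le N^{3/4}
\end{equation}
outside a set of measure $O(N^{-1/2})$.

By the spherical form of Spijker's lemma \cite{WT}, a rational function of degree $k$ maps $\T$ to a curve of length at most $2\pi k$ on the Riemann sphere. The points of the disc $|s-3|\le1$ within distance $N^{-2}$ of $\psi(\T)$ therefore have area $O(1/N)$. So we can pick $s_1,\dots,s_N$ in this disc, at distance at least $N^{-2}$ from $\psi(\T)$ and from each other. Define
\[
R_i:=\frac{s_i}{s_i-\psi}=\frac{s_iP_2}{s_iP_2-P_1}.
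\]
This is proper because $s_i\ne1$, and (a) holds. Property (b) follows from \eqref{eq:flat} and
\[
|R_i-R_l|=\frac{|s_i-s_l|\,|\psi|}{|s_i-\psi|\,|s_l-\psi|}\ge\frac{e^{-|\log|\psi||}}{25N^2}.
\]

Since $P_1$ and $P_2$ are coprime, $\tilde f=f^{(1)}+f^{(2)}$ with $P_1(S)f^{(1)}=P_2(S)f^{(2)}=0$. Hence, for every $i$,
\[
(s_iP_2-P_1)(S)f^{(1)}=s_iP_2(S)\tilde f.
\]
Put $E(z)=\sum_{t<N}e_tz^{-t}$ and $e^{(i)}_t=\int R_iEz^t\,d\mu$. Then $e^{(i)}$ solves the same difference equation with input $e$, and $\norm{e^{(i)}}\le4N^2\norm{e}$. So $f^{(1)}+e^{(i)}$ solves it with input $f$. Every solution is the output of an observable realization of $R_i$ for some initial state. As $f^{(1)}$ does not depend on $i$, this proves (c).

\emph{Step 4: Construction in case (ii).} Here $\alpha>\beta$. Choose $\tau\ge1$ with $1/\alpha<\tau<1/\beta$. Take $\Theta$ and $r$ from Lemma~\ref{lem:allpass} with $\xi=1$, and with $r$ so close to $1$ that $\log(1/r)<c_0/4$. Let $q=\lfloor k/\ell\rfloor$, $s_i=i/(2N)$, and
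\[
R_i:=\frac1{\Theta^q-s_i}.
\]
Since $|\Theta|\ge1$ on and outside $\T$, each $R_i$ is stable and proper, and (a) holds. On $\T$ we have $|R_i-R_l|\ge\frac49|s_i-s_l|$, which gives (b).

For $z\in\T$, the identity $|\Theta(z/r)|=1/|\Theta(rz)|$ gives
\[
|(R_i-R_l)(z/r)|\le4|\Theta(rz)|^{2q}.
\]
This is at most $4$ everywhere and at most $4r^{2q\ell\tau}$ on $I$. Also $|F(z/r)|\le1$. If $z\notin I$, then $\T\setminus I$ contains a half circle through $z$, whose harmonic measure at $z/r$ is at least $1/2$. Subharmonicity of $\log|F|$ then gives $|F(z/r)|\le e^{-c_0N/2}$. By Cauchy's estimate on the circle of radius $1/r$, the first $N$ impulse response coefficients of $(R_i-R_l)F$ have modulus at most
\[
4r^{-N}\max\{r^{2q\ell\tau},e^{-c_0N/2}\}.
\]
This is exponentially small, because $2q\ell\tau/N\to\alpha\tau>1$. Convolution with $u$ gives (c).

\emph{Step 5: Testing.} Realize $R_iF$ over $\C$ with at most $d+k$ states, and separate real and imaginary parts. Take as output $\lambda=\sigma e^{c_1N/2}$ times the real part of the complex output. This is a real system of order at most $n$, with FRF
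\[
H_i(z)=\frac\lambda2\Big((R_iF)(z)+\overline{(R_iF)(\bar z)}\Big).
\]
On $I_0$ the second term in the bracket is at most $4N^2e^{-c_0N}$ in modulus. Put $\eta=\sigma e^{c_1N/4}$. By (b) and conjugate symmetry, there is a set $\mathcal Z$ of measure $2\beta_0-o(1)$ on which $|H_i-H_l|>2\eta$ for all $i\ne l$. For a fixed $\delta_0>0$ and large $N$, $\mu(\mathcal Z)\ge\delta+\delta_0$.

For any estimate, the sets $\{z\in\mathcal Z:|\hat H-H_i|\le\eta\}$ are disjoint. If $e_\delta(\hat H,H_i)\le\eta$, the $i$th set has measure at least $\delta_0$. This can happen for at most $1/\delta_0$ indices at once. Let $\mathbb P_i$ be the law of $y$ under system $i$. By (c), these Gaussian laws are within $e^{-c_1N/2}$ of $\mathbb P_1$ in total variation. Therefore
\[
\min_i\mathbb P_i\{e_\delta(\hat H,H_i)\le\eta\}\le\frac1{\delta_0N}+e^{-c_1N/2}\to0,
\]
which proves both lower bounds.
\end{pfof}

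\begin{pfof}{Theorem~\ref{thm:rate}}
\emph{Upper bound.} The assumption on $N$ gives $2L-1\le M$, and \eqref{eq:bad} gives $\mu(\T\setminus\mathcal G_\theta)\le0.9\delta$. For $z\in\mathcal G_\theta$, let $Z$ be the square of the right side of \eqref{eq:path}. It is a nonnegative quadratic form in $v$, with mean at most $V:=16\theta^{-2}\sigma^2L/N$. Thus $Z/V$ is a combination of $\chi^2_1$ variables with nonnegative weights summing to at most one. Jensen's inequality gives $\E e^{Z/(4V)}\le\sqrt2$, so
\[
\mathbb P\{|\hat H(z)-H(z)|^2>4V\log(40\sqrt2/\delta)\}\le\delta/40.
\]
By Fubini's theorem and Markov's inequality, with probability at least $3/4$ this level is exceeded on a subset of $\mathcal G_\theta$ of measure at most $\delta/10$. Since $L\le2n/\delta$, the upper bound follows.

\emph{Lower bound for $\delta\le1/6400$.} Let $k=\lfloor n/2\rfloor$, $J=\lfloor1/(400\delta)\rfloor\ge16$, $p=kJ$ and $\beta=\pi/(48p)$. For $1\le l\le p$ put $\omega_l=\pi(l-\frac12)/p$ and
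\[
F_l=\eta(B_{\omega_l}+B_{-\omega_l}),\qquad
B_\omega(z)=\frac{\beta}{z-(1-\beta)e^{j\omega}},
\]
where $\eta^2=\sigma^2p\log J/(6N)$. Each $F_l$ is real, stable and of order two. At angular distance $d$ from $\omega$ we have $|B_\omega|\le\min\{1,2\beta/d\}$, and $|B_\omega|\ge1/2$ if $d\le\beta$. The points $\pm\omega_l$ are equally spaced by $48\beta$. It follows that on $\T$
\begin{equation}\label{eq:energy}
\sum_l|F_l|^2\le2\eta^2(1+\pi^2/576)\le3\eta^2.
\end{equation}
It also follows that $|F_l-F_{l'}|\ge\eta(\frac12-\frac6{47})>\eta/4$ for $l'\ne l$ on the arc $|\omega-\omega_l|\le\beta$, which has measure $1/(48p)$.

Divide $[0,\pi]$ into $k$ equal blocks. Draw one of the $J$ indices in each block, independently and uniformly. Let $H$ be the sum of the chosen $F_l$, with $x_0=0$. Say that a block fails if $|\hat H-H|>\eta/8$ on a part of it of measure at least $1/(96p)$. Given the estimate and the indices in the other blocks, at most one index avoids failure.

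Fano's inequality states that a uniform index among $J$ is identified with probability at most $(\bar K+\log2)/\log J$, where $\bar K$ is the mean Kullback--Leibler divergence to any fixed reference law. Condition on the other blocks, and take as reference the system with this block's term removed. The divergence for index $l$ is at most $(2\sigma^2)^{-1}\int|F_l|^2|U|^2d\mu$, with $U$ as in Step 3 above. By \eqref{eq:energy}, its average over all $l$ is at most $3\eta^2N/(2\sigma^2p)=\frac14\log J$.

The expected fraction of failing blocks is thus at least $1/2$. With probability at least $1/3$, at least a quarter of the blocks fail. The error then exceeds $\eta/8$ on a set of measure at least $1/(384J)>\delta$. Hence $\mathcal R_0\ge\eta/8$, which has the required order.

\emph{Lower bound for $1/6400<\delta\le1/2$.} Let $H(z)=\sum_{i<n}h_iz^{-i}$ with independent $h_i\sim\mathcal N(0,\sigma^2/N)$, and let $x_0=0$. The posterior law of $h$ is Gaussian, and its precision matrix $\Pi$ has trace at most $2nN/\sigma^2$. With $W=W_n(z)$, the posterior variance of $H(z)$ is
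\[
\bar W^\top\Pi^{-1}W\ge n^2/(\bar W^\top\Pi W).
\]
The denominator has mean $\operatorname{tr}\Pi$ over $\T$. The variance is therefore at least $V_0:=n\sigma^2/(16N)$ on a set of measure at least $7/8$.

On that set, the real or the imaginary part of $H(z)$ has posterior variance at least $V_0/2$. So $|\hat H(z)-H(z)|\le\sqrt{V_0}/8$ has probability at most $1/(4\sqrt\pi)<1/7$. The expected measure of the set where this accuracy holds is at most $1/4$, so that measure reaches $1/2$ with probability at most $1/2$. Hence $\mathcal R_0\ge\sqrt{V_0}/8$, which has the required order in this range of $\delta$.
\end{pfof}

\end{document}
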